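# SOBOLEV REGULARITY AND AN ALMOST EVERYWHERE ABADIE CONDITION FOR EQUILIBRIUM CONSTRAINTS UNDER MFCQ AND A STRONG SECOND ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric variational inequalities that satisfy the Mangasarian-Fromovitz constraint qualification and, for every multiplier, the strong second order condition. Without a constant rank assumption, their local solution map need not be Lipschitz, and the linearization used in MPEC theory can be wrong. We prove that the solution map always belongs to the Sobolev space $W^{1,2}$ and that the exponent 2 is optimal. This also holds for conic constraints if the second order condition is imposed on the whole space. For finitely many inequalities and no upper-level constraints, we show that the MPEC-Abadie condition and the basic and full constraint qualifications of Luo, Pang and Ralph hold at almost every parameter. In the same setting, integrating the linearization along any $C^2$ curve reproduces the solution map, and almost every small affine perturbation of the data puts this map in $W^{1,p}$ for all $p<3$. The bound 3 is again optimal.

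**Key Words.** Mathematical programs with equilibrium constraints, Abadie constraint qualification, nonunique multipliers, Sobolev regularity, implicit differentiation.

## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\begin{aligned}\min\quad & f(x,y)\\ \text{s.t.}\quad & x\in X,\quad y\in \mathrm{SOL}(F(x,\cdot),\Gamma(x)),\end{aligned}\qquad \Gamma(x):=\{y\mid g(x,y)\le 0\}. \tag{1}$$

Here $X\subseteq\mathbb R^n$, the functions $f:\mathbb R^{n+m}\to\mathbb R$ and $F:\mathbb R^{n+m}\to\mathbb R^m$ are $C^1$, and $g:\mathbb R^{n+m}\to\mathbb R^l$ is $C^2$. The symbol SOL denotes the solution set of a variational inequality. For background we refer to [14, 16].

First order theory for (1) rests on the premise that the linearized equilibrium constraint describes the true one. The basic CQ of Luo, Pang and Ralph [14] and the MPEC-Abadie condition (MPEC-ACQ) of Flegel and Kanzow [7] are two ways of assuming this. In response to a question of Ralph, it is shown in [7] that they agree if $g(x,y)=-y$ and there are no upper-level constraints. The lower-level multiplier is then unique. For nonlinear $g$ with several multipliers, both conditions can fail even under Slater's condition (see Example 2.3, taken from [10]). The tangent cone then involves multipliers that depend on the direction [9]. Moreover, small perturbations of the data cannot always remove linear dependence of the active gradients [11].

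We ask how much of the premise remains true without any rank condition. Our assumptions are the Mangasarian-Fromovitz constraint qualification (MFCQ) and the strong second order condition for all multipliers. For nonlinear programs, these assumptions are known to give a locally unique solution $y(x)$ which is

- continuous [12] and Hölder continuous with exponent $1/2$ [8],
- upper Lipschitz at each point [19], and
- directionally differentiable [4, 21].

Robinson [19] showed that $y(\cdot)$ need not be Lipschitz. With the additional constant rank constraint qualification (CRCQ), it is piecewise smooth [13, 14, 17]. Nonsmooth implicit differentiation is likewise available under an invertibility assumption [2]. Hölder estimates for conic constraints can be found in [3].

The three properties above do not imply that $y(\cdot)$ can be recovered from its derivative. The function $t^2\sin(t^{-2})$ has all of them and is not even of bounded variation. Under the same two assumptions we prove the following results, which to our knowledge are new.

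1. The solution map lies in $W^{1,2}$, with a uniform bound along all line segments. No larger exponent is possible, even for projections onto the intersection of two half-planes.
2. At almost every $x$, the linearization is exact for every multiplier. In the absence of upper-level constraints, MPEC-ACQ and the basic and full CQ therefore hold there. Along every $C^2$ curve, the linearization integrates to the solution map.
3. After almost every small affine perturbation of the data, the solution map lies in $W^{1,p}$ for all $p<3$. It can fail to lie in $W^{1,3}$ for all small perturbations.

Section 2 states the assumptions and recalls the constraint qualifications. Section 3 proves the first result, together with a conic version and a converse to that version. Section 4 proves the second result and derives optimality conditions from it. Section 5 treats perturbed data, and Section 6 gives a summary.

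We write $z=(x,y)$ and use $|\cdot|$ for the Euclidean and Frobenius norms. Jacobians are denoted by $D$ and gradients by $\nabla$. A subscript $S$ selects the components or rows with indices in $S$. Cubes are parallel to the axes, "almost every" refers to Lebesgue measure, and $C$ is a constant that may change from line to line.

## 2 Assumptions and Constraint Qualifications

We describe the equilibrium constraint by its KKT system

$$L(z,\lambda):=F(z)+D_yg(z)^T\lambda=0,\qquad g(z)\in-K,\quad \lambda\in K^*,\quad \lambda^Tg(z)=0, \tag{2}$$

where $K=\mathbb R^l_+$ and $K^*$ is the dual cone. If the functions $g_i(x,\cdot)$ are convex and MFCQ holds, then (2) is equivalent to the variational inequality in (1). We do not need convexity, and the word "solution" always refers to (2). In Section 3 we allow $K$ to be any closed convex cone with nonempty interior.

**Assumption 2.1** *The set $M^*$ of multipliers solving (2) at $z^*=(x^*,y^*)$ is nonempty, and the following hold.*

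*(A1) There is a vector $v$ with $g(z^*)+D_yg(z^*)v\in-\operatorname{int}K$.*

*(A2) For every $\lambda\in M^*$, we have $u^TD_yL(z^*,\lambda)u>0$ for all $u\ne0$. If $K=\mathbb R^l_+$, this is required only for those $u\neq 0$ that satisfy $D_yg_i(z^*)u=0$ whenever $\lambda_i>0$.*

For $K=\mathbb R^l_+$, condition (A1) is MFCQ. Both conditions hold if $D_yF(z^*)$ is positive definite and the $g_i(x^*,\cdot)$ are convex with a Slater point. For nonlinear programs that satisfy MFCQ but have linearly dependent active gradients, (A2) characterizes strong stability [12].

Now let $K=\mathbb R^l_+$ and let $(z,\lambda)$ solve (2). Put

$$I:=\{i\mid g_i(z)=0\},\qquad \alpha:=\{i\mid\lambda_i>0\},\qquad \beta:=I\setminus\alpha .$$

The MPEC-linearized cone $\mathcal T^{lin}(z,\lambda)$ consists of all $(dz,d\lambda)$ such that

$$\begin{aligned}&D_zL(z,\lambda)\,dz+D_yg(z)^Td\lambda=0,\\ &Dg_i(z)\,dz=0\quad(i\in\alpha),\qquad d\lambda_i=0\quad(i\notin I),\\ &Dg_i(z)\,dz\le0,\quad d\lambda_i\ge0,\quad d\lambda_i\,Dg_i(z)\,dz=0\quad(i\in\beta).\end{aligned}\tag{3}$$

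It always contains the tangent cone to the solution set of (2) at $(z,\lambda)$, see [7, Lemma 3.2]. For fixed $dx$, the conditions (3) are the KKT conditions of the affine variational inequality used in [14]. Its solution set is therefore

$$\mathcal{LS}_{(z,\lambda)}(dx):=\{dy\mid \exists\, d\lambda:\ (dx,dy,d\lambda)\in\mathcal T^{lin}(z,\lambda)\}.$$

As in [7, Section 4], we state the constraint qualifications without upper-level constraints. Let $\mathcal F$ be the set of all $z$ for which (2) has a solution $\lambda$.

**Definition 2.2** *MPEC-ACQ holds at $(z,\lambda)$ if $\mathcal T^{lin}(z,\lambda)$ equals the tangent cone to the solution set of (2) at $(z,\lambda)$. The basic CQ holds at $z$ if the tangent cone to $\mathcal F$ at $z$ is the union of the graphs of $\mathcal{LS}_{(z,\lambda)}$ over some nonempty set of multipliers. The full CQ holds if the set of all multipliers can be taken.*

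Assumption 2.1 does not imply these conditions at a given point. This is shown by the lower level of [10, Example 1].

**Example 2.3** Let $F=(y_1-x_1,\ y_2-x_2,\ -1)$ and $g_i=y_3+y_i^2/2$ for $i=1,2$. Assumption 2.1 holds at $z^*=0$, the set $M^*$ is the unit simplex, and

$$\mathcal{LS}_{(0,\lambda)}(dx)=\Big\{\Big(\frac{dx_1}{1+\lambda_1},\frac{dx_2}{1+\lambda_2},0\Big)\Big\}.$$

For $2|x_2|<|x_1|$, the solution is $y=(x_1/2,\,x_2,\,-x_1^2/8)$. Hence the linearization yields a tangent vector for $dx=(1,0)$ only if $\lambda_1=1$. By symmetry, it does so for $dx=(0,1)$ only if $\lambda_2=1$. Thus the basic CQ fails, and MPEC-ACQ fails at every multiplier.

## 3 Regularity of the Solution Map

Section 3.1 bounds the increments of the solution map by those of a monotone map. Section 3.2 derives Sobolev regularity from this bound, and Section 3.3 shows that the result cannot be improved.

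### 3.1 A Monotonicity Estimate

For nonlinear programs, part (a) of the next lemma is due to Kojima [12]. The proof uses two classical devices, the exponential rescaling of constraints [1] and the monotonicity of the primal-dual map [20]. We apply the latter with the parameter as an additional variable.

**Lemma 3.1** *Under Assumption 2.1, there are an open cube $U$ around $x^*$, a closed ball $V$ around $y^*$ and constants $\sigma,\kappa>0$ with the following properties.*

*(a) For each $x\in U$, there is exactly one $y(x)\in V$ such that (2) has a solution $\lambda$ at $z(x):=(x,y(x))$. It lies in the interior of $V$, and Assumption 2.1 holds at $z(x)$. The corresponding multiplier sets $M(x)$ are uniformly bounded.*

*(b) Let $p(x,\lambda):=D_xg(z(x))^T\lambda+\kappa x$. For all $x,x'\in U$, $\lambda\in M(x)$ and $\lambda'\in M(x')$,*

$$\sigma\,|y(x)-y(x')|^2\le\big(p(x,\lambda)-p(x',\lambda')\big)^T(x-x'). \tag{4}$$

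*(c) If $K=\mathbb R^l_+$, $x\in U$ and $\lambda\in M(x)$, then $u^TD_yL(z(x),\lambda)u\ge\sigma|u|^2$ whenever $D_yg_\alpha(z(x))u=0$.*

**Proof.** *Step 1: bounded multipliers.* By (A1), there is an $r>0$ such that, for $z$ near $z^*$, the ball of radius $r$ around $-g(z)-D_yg(z)v$ lies in $K$. Hence

$$r|\lambda|\le v^TF(z)-v^TL(z,\lambda)-\lambda^Tg(z)\qquad\forall\lambda\in K^*. \tag{5}$$

In particular, $M^*$ is compact and the multipliers at nearby points are uniformly bounded.

*Step 2: rescaling.* Let $K=\mathbb R^l_+$. For large $\gamma>0$, the matrix

$$D_yL(z^*,\lambda)+\gamma\sum_i\lambda_i\,D_yg_i(z^*)^TD_yg_i(z^*) \tag{6}$$

is positive definite for all $\lambda\in M^*$. Otherwise we could let $\gamma\to\infty$ and obtain by compactness a unit vector $u$ and a multiplier $\lambda\in M^*$ with $\sum_i\lambda_i(D_yg_i(z^*)u)^2=0$ and $u^TD_yL(z^*,\lambda)u\le0$. This contradicts (A2).

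Replace $g_i$ by $(e^{\gamma g_i}-1)/\gamma$. This preserves MFCQ, the solutions of (2), and the value of $Dg^T\lambda$ at these solutions. At each solution, it changes $D_yL$ as in (6), and the added quadratic form vanishes on the kernel of $D_yg_\alpha$. For every cone $K$, we may therefore assume that $D_yL(z^*,\lambda)$ is positive definite for all $\lambda\in M^*$.

*Step 3: monotonicity.* For $\varepsilon>0$, let

$$\Lambda:=\{\lambda\in K^*\mid |L(z^*,\lambda)|\le\varepsilon,\ \lambda^Tg(z^*)\ge-\varepsilon\}.$$

This set is convex, it is compact by (5), and it decreases to $M^*$ as $\varepsilon\searrow0$. We can thus choose $\varepsilon$, and then $U$, $V$ and $\sigma$, such that

$$u^TD_yL(z,\lambda)u\ge2\sigma|u|^2\qquad\text{for all } u \text{ and all }(z,\lambda)\in U\times V\times\Lambda .$$

By Step 1 and continuity, we can shrink $U$ and $V$ so that every solution of (2) with $z\in U\times V$ has $\lambda\in\Lambda$ and satisfies (A1).

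For $w=(x,y,\lambda)$, define the $C^1$ map

$$\Xi(w):=\big(D_xg(z)^T\lambda+\kappa x,\ L(z,\lambda),\ -g(z)\big).$$

The terms of $dw^TD\Xi(w)\,dw$ that contain $d\lambda$ are $d\lambda^TDg\,dz$ and $-d\lambda^TDg\,dz$, and they cancel. For large $\kappa$, we get

$$dw^TD\Xi(w)\,dw\ \ge\ (\kappa-C)|dx|^2-C|dx||dy|+2\sigma|dy|^2\ \ge\ \sigma|dy|^2$$

on the convex set $U\times V\times\Lambda$. Integration along a segment yields

$$(\Xi(w)-\Xi(w'))^T(w-w')\ge\sigma|y-y'|^2. \tag{7}$$

Suppose that $w$ and $w'$ solve (2). Then the second block on the left of (7) vanishes, and the third equals $\lambda^Tg(z')+\lambda'^Tg(z)\le0$. This proves (4). Setting $x=x'$ gives the uniqueness of $y(x)$.

*Step 4: existence.* For each $x$, the variational inequality on the compact convex set $V\times\Lambda$ with the continuous map $(y,\lambda)\mapsto(L,-g)$ has a solution, by Brouwer's theorem. For $x=x^*$, each pair $(y^*,\lambda^*)$ with $\lambda^*\in M^*$ is a solution.

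Let $(y,\lambda)$ be any solution for $x=x^*$. Then $y=y^*$ by (7), and so $L(z^*,\lambda)=0$. Testing with $\lambda^*$ gives $\lambda^Tg(z^*)\ge0$, whence $\lambda\in M^*$.

By compactness, all solutions are close to $\{y^*\}\times M^*$ when $x$ is close to $x^*$. After shrinking $U$, they have $y\in\operatorname{int}V$ and satisfy the two inequalities defining $\Lambda$ strictly. Then $L=0$, and $\lambda$ maximizes $\lambda^Tg(x,y)$ over $K^*$ locally, hence globally. This is (2).

Finally, (c) and the validity of (A2) at $z(x)$ follow from the lower bound on $D_yL$ in Step 3, together with Step 2. $\square$

### 3.2 Sobolev Regularity

Since $p$ is bounded, (4) contains the known Hölder estimate. It says more, because the increments of $p$ telescope along a line.

**Theorem 3.2** *Under Assumption 2.1, there is a constant $C$ such that the solution map $y:U\to\mathbb R^m$ has the following properties.*

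*(a) On every segment $\{x+te\mid a\le t\le b\}\subset U$ with $|e|=1$, it is absolutely continuous, and*

$$\int_a^b\Big|\frac{d}{dt}y(x+te)\Big|^2dt\le C .$$

*(b) It belongs to $W^{1,2}(U;\mathbb R^m)$, and $\int_Q|Dy|^2\,dx\le nC\,r^{n-1}$ for every cube $Q\subseteq U$ of side length $r$.*

*(c) It is Fréchet differentiable almost everywhere.*

**Proof.** Choose any $\lambda(x)\in M(x)$ and put $\mu(x):=p(x,\lambda(x))/\sigma$. By Lemma 3.1, the map $\mu$ is bounded and monotone. Let $C:=2\sup_U|\mu|$.

(a) Write $u(t):=y(x+te)$ and $\nu(t):=e^T\mu(x+te)$. For every partition $a=t_0<\dots<t_N=b$, inequality (4) gives

$$\sum_{j=1}^N\frac{|u(t_j)-u(t_{j-1})|^2}{t_j-t_{j-1}}\le\sum_{j=1}^N\big(\nu(t_j)-\nu(t_{j-1})\big)=\nu(b)-\nu(a)\le C .$$

We conclude as in the criterion of F. Riesz [18]. The left-hand side is the squared $L^2$ norm of the derivative of the polygonal interpolant of $u$. As the mesh size tends to zero, the interpolants converge uniformly to the continuous function $u$. Weak compactness in $W^{1,2}$ and lower semicontinuity of the norm give the claim.

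(b) Apply (a) in each coordinate direction and use Fubini's theorem. This gives the integral bound. Integration by parts on each line shows that the partial derivatives are weak derivatives.

(c) By Mignot's theorem [15], a monotone map on an open subset of $\mathbb R^n$ is differentiable almost everywhere. At such a point $x$ of $\mu$, inequality (4) gives $|y(x')-y(x)|=O(|x'-x|)$. By Stepanov's theorem [6, 3.1.9], a map is differentiable at almost every point where it satisfies an estimate of this form. $\square$

For nonlinear programs, (c) also follows from the upper Lipschitz property [19]. The main assertions are (a) and (b).

### 3.3 Optimality of the Exponent

We use a planar example of the type introduced by Robinson [19]:

$$F(x,y)=y-(1,0),\qquad g_1(x,y)=y_1,\qquad g_2(x,y)=y_1+x_1y_2-x_2 . \tag{8}$$

Here $y(x)$ is the projection of $(1,0)$ onto the intersection of two half-planes, and Assumption 2.1 holds at every solution. For $x_1\ne0$, the multipliers $\lambda_2=-x_2/x_1^2$ and $\lambda_1=1-\lambda_2$ show that

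$$y(x)=(0,\ x_2/x_1)\qquad\text{if }-x_1^2\le x_2\le0. \tag{9}$$

**Theorem 3.3** *The following occur under Assumption 2.1 with $m=l=2$ and $K=\mathbb R^2_+$.*

*(a) For every $p>2$, there is a problem with $n=2$ and polynomial data whose solution map is not in $W^{1,p}$ on any neighborhood of $x^*$.*

*(b) Let $\psi\ge0$ be continuous with $\psi(s)/s^2\to\infty$ as $s\to\infty$. There is a problem with $n=1$ and $C^\infty$ data such that $\psi(|y'|)$ is not integrable on any neighborhood of $x^*$.*

**Proof.** (a) Replace $x_1$ by $x_1^k$ in (8) and take $x^*=0$. By (9), the integral of $|\partial y/\partial x_2|^p$ over $-x_1^{2k}\le x_2\le0$ equals $|x_1|^{k(2-p)}$. This is not integrable near $x_1=0$ if $k(p-2)\ge1$.

(b) Let $t_k=2^{-k}$. Choose $C^\infty$ functions $\chi_k$ with disjoint compact supports such that $\chi_k=1$ near $t_k$. In (8), substitute

$$x_1(t)=\sum_k a_k\chi_k(t),\qquad x_2(t)=\sum_k\varepsilon_k(t-t_k)\chi_k(t),\qquad 0<a_k\le\varepsilon_k .$$

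We take $\varepsilon_k$ so small that both $k$-th terms have $C^k$ norm at most $2^{-k}$. The data are then $C^\infty$ in $(t,y)$.

If $a_k$ is small, then $\chi_k=1$ on $[t_k-a_k^2/\varepsilon_k,\,t_k]$. On this interval, (9) gives $|y'|=s_k:=\varepsilon_k/a_k$. The interval thus contributes $\varepsilon_k\psi(s_k)/s_k^2$ to the integral of $\psi(|y'|)$. We choose $a_k$ so small that this is at least 1. Hence the integral diverges on every neighborhood of $t=0$. $\square$

For general cones and one parameter, Theorem 3.2 has a converse. Up to one additional coordinate, every $W^{1,2}$ curve is a solution map.

**Theorem 3.4** *Let $u\in W^{1,2}((0,1);\mathbb R^d)$. There is a closed convex cone $K\subset\mathbb R^{d+3}$ such that the problem with $y\in\mathbb R^{d+1}$, $F(x,y)=y$ and $g(x,y)=-(1,x,y)$ has a solution map of the form $(u(x),\tau(x))$ on $(0,1)$. Assumption 2.1 holds at each of these solutions.*

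**Proof.** Let $q(r)$ be the supremum of the averages of $|u'|$ over all subintervals of $[0,1]$ containing $r$. The Hardy-Littlewood maximal theorem gives $q\in L^2(0,1)$. For $r$ between $s$ and $x$, we have $q(r)|x-s|\ge|u(x)-u(s)|$.

Let $\omega$ be a second primitive of $3q^2+2$. By Taylor's formula,

$$\omega(x)-\omega(s)-\omega'(s)(x-s)\ge\tfrac32|u(x)-u(s)|^2+(x-s)^2. \tag{10}$$

Add a large constant to $\omega$, so that $\tau:=(2\omega-|u|^2)^{1/2}$ satisfies

$$\tau\ge1,\qquad |\tau(x)-\tau(s)|\le|x-s|+|u(x)-u(s)|.$$

This is possible because $\omega'$ and $u$ are bounded. Put $Y:=(u,\tau)$. Then $|Y|^2=2\omega$, and the right-hand side of (10) is at least $\frac12|Y(x)-Y(s)|^2$. Consequently,

$$Y(s)^T(Y(x)-Y(s))=\omega(x)-\omega(s)-\tfrac12|Y(x)-Y(s)|^2\ge\omega'(s)(x-s). \tag{11}$$

Define

$$a(s):=\big(s\omega'(s)-|Y(s)|^2,\ -\omega'(s),\ Y(s)\big),\qquad K:=\{k\mid a(s)^Tk\ge0\ \ \forall s\in[0,1]\}.$$

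Inequality (11) says that $(1,x,Y(x))\in K$, with equality for $s=x$. Hence $y=Y(x)$ and $\lambda=a(x)\in K^*$ solve (2). The solution $y$ is unique, since it is the projection of the origin onto a convex set.

The vectors $a(s)$ are bounded, and their last entry is at least 1. The last unit vector therefore lies in $\operatorname{int}K$, which gives (A1). Condition (A2) holds because $D_yL$ is the identity. $\square$

## 4 MPEC-ACQ and the Basic CQ Almost Everywhere

From now on $K=\mathbb R^l_+$, and Assumption 2.1 is in force. We first identify the weak derivative of Theorem 3.2 with the linearization (3), and then return to the MPEC (1).

### 4.1 Exactness of the Linearization

We say that two points of $U$ have the same *type* if they have the same active set $I$ and the same family of supports $\{\operatorname{supp}\lambda\mid\lambda\in M(x)\}$. There are finitely many types. We call $x\in U$ *regular* if

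- $y(\cdot)$ is Fréchet differentiable at $x$, and
- the set $A$ of all points with the type of $x$ has tangent cone $\mathbb R^n$ at $x$.

Almost every point is regular. For the first condition, this is Theorem 3.2 (c). The second holds at every $x\in A$ that is a Lebesgue density point of the closure of $A$.

**Theorem 4.1** *Let Assumption 2.1 hold with $K=\mathbb R^l_+$. Let $x\in U$ be regular, $z=z(x)$, and let $\lambda\in M(x)$ be arbitrary. Then:*

*(a) For every index set $S$ with $\alpha\subseteq S\subseteq I$ and every $dx$, the linear system*

$$D_zL(z,\lambda)\,dz+D_yg_S(z)^Td\lambda_S=0,\qquad Dg_S(z)\,dz=0 \tag{12}$$

*is solvable for $(dy,d\lambda_S)$, and each solution has $dy=Dy(x)\,dx$.*

*(b) $\mathcal{LS}_{(z,\lambda)}(dx)=\{Dy(x)\,dx\}$ for every $dx$. The basic and the full CQ hold at $z$.*

*(c) MPEC-ACQ holds at $(z,\lambda)$.*

**Proof.** Let $A$ be the set of points with the type of $x$. We first construct a map $\lambda(\cdot)$ near $x$ such that

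$$\lambda(x)=\lambda,\qquad\lambda(\cdot)\text{ is differentiable at }x,\qquad\lambda(x')\in M(x')\ \text{ for }x'\in A\text{ near }x, \tag{13}$$

and whose components outside $\alpha$ vanish identically.

Suppose first that $\lambda$ is a vertex of the polytope $M(x)$. Then $B(x'):=D_yg_\alpha(z(x'))$ has full row rank at $x$, hence near $x$. Put

$$\lambda_\alpha(x'):=-\big(B(x')B(x')^T\big)^{-1}B(x')F(z(x')),$$

and set the other components to zero. (If $\alpha=\emptyset$, put $\lambda(\cdot)=0$.) For $x'\in A$, some element of $M(x')$ has support $\alpha$. By the full rank of $B(x')$, this element is $\lambda(x')$. Thus (13) holds.

A general $\lambda$ is a convex combination of vertices whose supports lie in $\alpha$. We take the same combination of their maps.

The functions $L(z(x'),\lambda(x'))$ and $g_I(z(x'))$ are differentiable at $x$ and vanish on $A$ near $x$. Since $A$ has tangent cone $\mathbb R^n$ at $x$, their derivatives vanish there. With $\overline{dz}:=(dx,Dy(x)\,dx)$ and $\overline{d\lambda}:=D\lambda(x)\,dx$, this means

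$$D_zL\,\overline{dz}+D_yg^T\,\overline{d\lambda}=0,\qquad Dg_I\,\overline{dz}=0,\qquad\overline{d\lambda}_i=0\quad(i\notin\alpha). \tag{14}$$

So $(\overline{dz},\overline{d\lambda})$ solves both (12) and (3).

Now take any solution of (12) or (3) with the same $dx$, extending $d\lambda_S$ by zero in the first case. Let $(\delta y,\delta\lambda)$ be its difference from the solution in (14). Then

$$D_yL\,\delta y+D_yg^T\delta\lambda=0,\qquad D_yg_\alpha\,\delta y=0,\qquad\delta\lambda_i\,D_yg_i\,\delta y=0\quad\text{for all }i.$$

For $i\in\beta$, the last equation holds because (14) gives $\delta\lambda_i=d\lambda_i$ and $D_yg_i\,\delta y=Dg_i\,dz$. Multiplying the first equation by $\delta y^T$ and using Lemma 3.1 (c), we obtain $\delta y=0$. This proves (a) and the formula in (b).

Near $z$, the set $\mathcal F$ is the graph of $y(\cdot)$, so its tangent cone is the graph of $Dy(x)$. This completes (b).

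For (c), let $(dz,d\lambda)\in\mathcal T^{lin}(z,\lambda)$. We have shown that $dz=\overline{dz}$, and hence $D_yg^T\delta\lambda=0$. Also $\delta\lambda_\beta\ge0$, and $\delta\lambda$ vanishes outside $I$. It follows that $\hat\lambda:=\lambda+\delta\lambda/s\in M(x)$ for some large $s>0$. Let $\hat\lambda(\cdot)$ be a map as in (13) for $\hat\lambda$.

Choose $x^k\in A$ and $t_k\searrow0$ with $(x^k-x)/t_k\to dx$. For large $k$, convexity gives

$$\lambda^k:=(1-st_k)\lambda(x^k)+st_k\hat\lambda(x^k)\in M(x^k).$$

Moreover,

$$\frac{z(x^k)-z}{t_k}\to dz,\qquad\frac{\lambda^k-\lambda}{t_k}\to\overline{d\lambda}+s(\hat\lambda-\lambda)=d\lambda .$$

Thus $(dz,d\lambda)$ is tangent to the solution set of (2). $\square$

Theorem 4.1 cannot be obtained by verifying CRCQ almost everywhere. For $F=y-(1+x,0)$, $g_1=y_1$ and $g_2=y_1+y_2^2$, CRCQ fails at the solution $y(x)=0$ for every small $x$.

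A curve in $U$ may consist entirely of points that are not regular. The linearization is nevertheless exact along it.

**Corollary 4.2** *Let Assumption 2.1 hold with $K=\mathbb R^l_+$. Let $x(\cdot)$ be a $C^2$ curve in $U$, defined on an open interval containing $[a,b]$, and choose $\lambda(t)\in M(x(t))$ arbitrarily. Then the integrand below is single-valued for almost every $t$, it is square integrable, and*

$$y(x(b))-y(x(a))=\int_a^b\mathcal{LS}_{(z(x(t)),\lambda(t))}\big(\dot x(t)\big)\,dt .$$

**Proof.** By Lemma 3.1 (a), the data $F(x(t),y)$ and $g(x(t),y)$ satisfy Assumption 2.1 at each point $(t,y(x(t)))$. Their local solution map is $y(x(\cdot))$, and their linearization in the direction $dt=1$ is the integrand. Cover $[a,b]$ by finitely many of the resulting neighborhoods, and apply Theorems 3.2 (a) and 4.1 (b) with $n=1$. $\square$

### 4.2 First Order Optimality Conditions

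Near $z^*$, the MPEC amounts to minimizing $\varphi(x):=f(x,y(x))$ over $X$. Given $x\in U$, choose $\lambda\in M(x)$ and a partition $(\beta_1,\beta_2)$ of $\beta$. Put $S:=\alpha\cup\beta_1$, and consider the adjoint system

$$\nabla_yf+D_yL^Tw+D_yg_S^T\xi=0,\qquad D_yg_S\,w=0. \tag{15}$$

It is solvable. Indeed, by Lemma 3.1 (c) there is a $w$ in the kernel of $D_yg_S$ such that $\nabla_yf+D_yL^Tw$ is orthogonal to this kernel. For any solution, put

$$h(x):=\nabla_xf+D_xL^Tw+D_xg_S^T\xi .$$

This is the vector produced by formal implicit differentiation of (2). A priori, it depends on $\lambda$, on the partition and on $\xi$.

**Theorem 4.3** *Let Assumption 2.1 hold with $K=\mathbb R^l_+$.*

*(a) We have $\varphi\in W^{1,2}(U)$. At every regular point, $h(x)=\nabla\varphi(x)$ for all the above choices.*

*(b) Let $X$ be a convex polyhedron with normal cone $N_X$, and let $x^*$ be a local minimizer of $\varphi$ on $X$. Then, for every small $\delta>0$,*

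$$0\in\operatorname{cl}\Big(\operatorname{conv}\{h(x)\mid x\text{ regular},\ |x-x^*|<\delta\}+N_X(x^*)\Big).$$

*(c) Let $\zeta$ be a random vector with a bounded, compactly supported density $\rho$. On the open set of all $x$ with $x+\operatorname{supp}\rho\subset U$, the function $\Phi(x):=\mathbb E\,\varphi(x+\zeta)$ is $C^1$, and*

$$\nabla\Phi(x)=\mathbb E\,h(x+\zeta),\qquad\mathbb E\,|h(x+\zeta)|^2<\infty .$$

*If $\zeta$ is uniform on a cube of side length $r$, the second moment is at most $C(1+1/r)$.*

**Proof.** (a) Since $f$ is $C^1$, Theorem 3.2 gives $\varphi\in W^{1,2}(U)$ and $|\nabla\varphi|\le C(1+|Dy|)$ almost everywhere. At a regular point, let $(dz,d\lambda_S)$ solve (12). Then (15) yields

$$h^Tdx=\big(\nabla f+D_zL^Tw+Dg_S^T\xi\big)^Tdz=\nabla f^Tdz-d\lambda_S^TD_yg_S\,w=\nabla\varphi(x)^Tdx .$$

(b) Suppose the assertion fails. By separation, there are $\varepsilon>0$ and a vector $d$ in the tangent cone of $X$ at $x^*$ such that $\nabla\varphi^Td\le-\varepsilon$ almost everywhere near $x^*$. Since $\nabla\varphi$ is the weak gradient, the mollifications of $\varphi$ satisfy the same inequality. Passing to the limit gives $\varphi(x^*+td)\le\varphi(x^*)-\varepsilon t$ for small $t>0$. As $X$ is polyhedral, $x^*+td\in X$, a contradiction.

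(c) The weak gradient of $\Phi$ is a convolution of two $L^2$ functions, so it is continuous. By (a), it equals $\mathbb E\,h(x+\zeta)$. The moment bounds follow from Theorem 3.2 (b). $\square$

Thus implicit differentiation at a randomly perturbed point gives an unbiased gradient estimate for $\Phi$ with finite variance. This holds whichever multiplier the lower-level solver returns.

## 5 Perturbed Data

The examples in Theorem 3.3 are degenerate by design, so one may expect more regularity for typical data. Consider the perturbations

$$F(x,y)+c,\qquad g(x,y)+Ey+b,\qquad\theta:=(c,E,b)\in\mathbb R^m\times\mathbb R^{l\times m}\times\mathbb R^l. \tag{16}$$

Regarding $(x,\theta)$ as the parameter, Lemma 3.1 provides a solution map $y(x,\theta)$ on a cube $U\times\Theta$ around $(x^*,0)$.

Perturbations by $c$ and $b$ go back to [23]. The proof below uses a change of variables whose Jacobian makes nearly dependent active gradients unlikely. This idea is familiar from smoothed analysis [22].

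**Theorem 5.1** *Let Assumption 2.1 hold with $K=\mathbb R^l_+$.*

*(a) There is a constant $C$ such that, for all $T>0$,*

$$\operatorname{meas}\{(x,\theta)\in U\times\Theta\mid|D_xy(x,\theta)|>T\}\le CT^{-3}.$$

*For almost every $\theta\in\Theta$, we have $y(\cdot,\theta)\in W^{1,p}(U;\mathbb R^m)$ for all $1\le p<3$.*

*(b) For the problem (8) and any open neighborhood $U'$ of $x^*=0$, we have $y(\cdot,\theta)\notin W^{1,3}(U';\mathbb R^2)$ for all sufficiently small $\theta$.*

**Proof.** (a) Since $U\times\Theta$ is bounded, it suffices to treat large $T$. Let $(x,\theta)$ be regular for the enlarged parameter. Let $\lambda$ be a vertex of the multiplier set, with support $S$. Then

$$B:=D_yg_S(x,y)+E_S$$

has full row rank, and $|S|\le m$. Denote its smallest singular value by $s(B)$.

We first estimate $D_xy$ by means of Theorem 4.1 (a), with $d\theta=0$. Write $dy=u_0+u_1$, where $u_0\in\ker B$ and $u_1\perp\ker B$. The second equation in (12) gives $|u_1|\le C|dx|/s(B)$. Multiplying the first by $u_0^T$ and using Lemma 3.1 (c), we get $|u_0|\le C(|dx|+|u_1|)$. Hence

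$$|D_xy|\le C\big(1+1/s(B)\big),$$

where the last term is absent if $S=\emptyset$. For large $T$, the inequality $|D_xy|>T$ therefore forces $S\ne\emptyset$ and $s(B)\le t:=C/T$.

Now fix $x$, $E$ and a set $S$ with $1\le|S|\le m$. If $(y,\lambda)$ solves the perturbed system and $\lambda$ has support $S$, then $(c,b_S)=\Psi(y,\lambda_S)$, where

$$\Psi(y,\lambda_S):=-\big(F(x,y)+B^T\lambda_S,\ g_S(x,y)+E_Sy\big).$$

All such pairs $(y,\lambda_S)$ lie in a fixed compact set $P$. The map $\Psi$ is $C^1$, with

$$D\Psi=-\begin{pmatrix}D_yL&B^T\\ B&0\end{pmatrix}.$$

After an orthogonal change of the last $|S|$ coordinates, the last row and the last column of this matrix both have norm $s(B)$, and their common entry is zero. Factoring $s(B)$ out of each gives $|\det D\Psi|\le Cs(B)^2$ on $P$.

By the area formula [5], the measure of the image of a compact set under $\Psi$ is at most the integral of $|\det D\Psi|$ over that set. The vectors $(c,b_S)$ that arise with $s(B)\le t$ thus lie in a set of measure at most

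$$Ct^2\operatorname{meas}\{(y,\lambda_S)\in P\mid s(D_yg_S(x,y)+E_S)\le t\}. \tag{17}$$

Next we integrate (17) over $E$. If $s(B)\le t$, some row of $B$ lies within distance $\sqrt m\,t$ of the span of the other rows. This span is a proper subspace of $\mathbb R^m$. For fixed $(x,y)$, the matrices $E$ in a bounded set that have this property therefore form a set of measure at most $Ct$. By Fubini's theorem, the integral of (17) over $E$ is at most $Ct^3$.

Integrating over $x$ and the remaining components of $b$, and summing over $S$, proves the tail bound. It implies $D_xy\in L^p(U\times\Theta)$ for all $p<3$. The second assertion follows from Theorem 3.2 and Fubini's theorem, applied to a sequence of exponents increasing to 3.

(b) The perturbed problem projects $u:=(1,0)-c$ onto the set

$$\{y\mid a_1^Ty+b_1\le0,\ \ a_2^Ty+b_2\le x_2\}.$$

Here $a_1$ and $a_2$ are $(1,0)$ and $(1,x_1)$ plus the respective rows of $E$. Put

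$$\hat\lambda:=\frac{a_1^Tu+b_1}{|a_1|^2},\qquad\hat y:=u-\hat\lambda a_1,\qquad\eta:=\frac{a_1^Ta_2}{|a_1|^2},\qquad a:=a_2-\eta a_1 .$$

For small $\theta$ and $x_1$, the numbers $\hat\lambda$ and $\eta$ are close to 1, and $\hat y$ is close to 0. For $0\le s\le1/2$, substitution shows that

$$y=\hat y-sa,\qquad\lambda=(\hat\lambda-s\eta,\ s)$$

solve (2) at $x_2=a_2^T\hat y+b_2-s|a|^2$. If $a\ne0$, we therefore have $|\partial y/\partial x_2|=1/|a|$ on an interval of length $|a|^2/2$ close to $x_2=0$. The integral of $|\partial y/\partial x_2|^3$ over this interval is $1/(2|a|)$.

Finally, $|a|=|\det(a_1,a_2)|/|a_1|$. The determinant is a nonconstant affine function of $x_1$, and its zero tends to 0 as $\theta\to0$. For small $\theta$, the integral with respect to $x_1$ thus diverges within $U'$. $\square$

## 6 Summary

For finitely many inequality constraints satisfying Assumption 2.1, the regularity of the local solution map is as follows.

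| Additional hypothesis | Regularity | Source |
|---|---|---|
| CRCQ | piecewise $C^1$, hence Lipschitz | [13, 14, 17] |
| almost every small perturbation (16) | $W^{1,p}$ for all $p<3$, in general not $W^{1,3}$ | Theorem 5.1 |
| none | $W^{1,2}$, in general no $W^{1,p}$ with $p>2$ | Theorems 3.2 and 3.3 |

The $W^{1,2}$ regularity extends to closed convex cones with nonempty interior, provided that $D_yL$ is positive definite for all multipliers. In that class, every $W^{1,2}$ curve occurs as part of a solution map.

For the comparison begun in [7], with finitely many inequalities and no upper-level constraints, we have obtained

$$\text{Assumption 2.1}\ \Longrightarrow\ \text{almost every }x\in U\text{ is regular},$$

$$x\text{ regular}\ \Longrightarrow\ \text{MPEC-ACQ at every multiplier, the full CQ and the basic CQ}.$$

The exceptional set cannot be removed, as Example 2.3 shows, and a minimizer of (1) may lie in it. Even then, Corollary 4.2 recovers the feasible set around that minimizer from the linearizations at nearby points.
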